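\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\transpose}{\mathsf{T}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\Span}{\operatorname{span}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{\LARGE \bf Synchronization Patterns beyond Equitable Partitions:\\
A Tight Logarithmic Bound for Kuramoto Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact cluster synchronization of Kuramoto oscillators is commonly tied
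to equitable partitions. With $m$ clusters, two nodes of one cluster
are required to agree in $m$ quantities: their natural frequency and
the total weight received from each other cluster. Tiberi et al.\
(2017) stated that these equations are necessary whenever no two
clusters are phase locked. We show that this fails for every
$m \ge 3$, and we determine how many independent equations remain under
the same hypothesis. For arbitrary real directed weights, their numbers
obey a Kraft inequality and average at least $1+\log_2 m$ over the
clusters. When $m$ is a power of two, the bound is attained with
identical oscillators and positive weights. With signed weights,
$1+2\log_2 m$ equations suffice for a periodic pattern that can be made
exponentially stable for any natural frequencies ($m \ge 64$ a power of
two), and $O(\log^6 m)$ suffice for a periodic pattern with pairwise
distinct mean frequencies (infinitely many $m$, with no claim of
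stability). Finally, for identical oscillators in $m=2^k$ clusters of
equal and growing size, creating a synchronized solution is cheaper
than making the partition equitable by the asymptotic factor
$(m-1)/\log_2 m$. This holds for the number of modified weights in
generic networks, and for the squared Frobenius norm in Gaussian
networks.
\end{abstract}

\section{Introduction}
A network of oscillators displays a synchronization pattern when its
nodes split into clusters that each share one phase. To explain an
observed pattern, or to create one by changing the interconnections,
one needs to know what the pattern demands of the network. For Kuramoto
oscillators there is a simple sufficient condition: nodes of the same
cluster have the same natural frequency and receive the same total
weight from every other cluster. The requirement on the weights says
that the partition is externally equitable.

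Tiberi, Favaretto, Innocenti, Bassett, and Pasqualetti \cite{Tiberi}
stated that this condition is also necessary for the existence of a
synchronized solution, provided that the clusters have different
frequencies on some time interval. They then computed the smallest
perturbation that makes a partition equitable, as an optimal way to
create the pattern. In this paper we ask how much of the condition is
in fact necessary, and how far the cost of control can be lowered. In
both cases the answer is that a quantity linear in the number of
clusters can be replaced by its logarithm, and by nothing smaller.

\noindent
\textbf{Related work} The closest work is \cite{Tiberi}, whose model
and definition of synchronizability we adopt. External equitable
partitions were linked to cluster synchronization in \cite{Schaub}, and
they underlie the stability results of \cite{Menara,Kato}. Those
results use the condition to make the whole synchronization manifold
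invariant, and they are unaffected by ours, which concern individual
solutions. Synchronization without equitability was known for clusters
locked in antiphase \cite[Remark~1]{Tiberi}, for clusters with
coinciding phases \cite[Remark~2]{Menara}, and for the model with a
phase lag \cite{Kirkland}. The related fact that different Kuramoto
networks can produce the same measurements is studied in \cite{Gill}.
We know of no earlier bound on the extent to which equitability can
fail.

Several of our tools are borrowed. Reflecting zeros of a polynomial
without changing its modulus is the classical ambiguity of phase
retrieval \cite{Beinert}. Kuramoto dynamics are related to complex
linear systems in \cite{Roberts,Muller}, and solutions are known to add
on Cartesian products of graphs; see \cite{Nguyen} and its references.
Polygonal linkages are used in \cite{Sclosa} to produce manifolds of
stable equilibria, and our stability proof relies on a linkage in a
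similar spirit. The dimension count in Section~\ref{sec:control} is the
one used for matrix rigidity in \cite{Valiant}.

\noindent
\textbf{Paper contributions} We consider solutions with $m$ clusters,
no two of which are phase locked. Such a solution imposes $1+r_\ell$
independent equations on each node of the $\ell$-th cluster, and the
argument of \cite{Tiberi} amounts to the claim that $r_\ell=m-1$. Our
contributions are three. First, we prove that
\begin{align*}
  \textstyle\sum_{\ell=1}^m 2^{-r_\ell}\le 1,
\end{align*}
and for every $m$ we construct a solution with
$r_\ell\le\lceil\log_2 m\rceil$ for all $\ell$. Second, we show that
two natural strengthenings of the hypothesis do not restore necessity
in signed networks. An exponentially stable periodic solution can have
$r_\ell\le2\log_2 m$, for every power of two $m\ge64$. A periodic
solution with distinct mean frequencies can have $r_\ell=O(\log^6m)$,
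for infinitely many $m$. Third, for identical oscillators in $m=2^k$
large clusters of equal size, we find the asymptotic cost of creating a
synchronized solution when all weights may be modified. Per node it is
$\log_2m$, against $m-1$ for equitability, both in modified weights
(generic networks) and in squared Frobenius norm (standard Gaussian
networks).

\noindent
\textbf{Paper organization} Section~\ref{sec:setup} fixes the model and
defines ranks and defects. Section~\ref{sec:conditions} proves the
lower bound and gives the three constructions.
Section~\ref{sec:control} treats control, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Problem setup and preliminary notions}\label{sec:setup}
A network $(A,\omega)$, with $A=[a_{ij}]\in\real^{n\times n}$ and
$\omega\in\real^n$, evolves according to
\begin{align}\label{eq:kuramoto}
  \dot\theta_i=\omega_i+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i).
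\end{align}
The diagonal of $A$ plays no role, and all solutions are real analytic
on $\real$. Let $\mc P=\{\mc P_1,\dots,\mc P_m\}$, with $m\ge2$, be a
partition of the nodes into nonempty clusters. We write $\ii$ for the
imaginary unit, $\imag$ for the imaginary part, and $\one$ for the
vector of ones. Spans and dimensions are real unless stated otherwise.

\begin{definition}{\bf\emph{(Motion)}}
A \emph{motion} is a real analytic map $\phi:\real\to\real^m$ such that
$\phi_z-\phi_\ell$ is nonconstant for all $z\ne\ell$. A network
\emph{carries} $\phi$ if $\theta_i=\phi_\ell$, for $i\in\mc P_\ell$,
defines a solution of \eqref{eq:kuramoto}. The partition is
\emph{synchronizable} if the network carries some motion.
\hfill$\square$
\end{definition}

Assumption (A1) of \cite{Tiberi} asks that the frequencies
$\dot\phi_\ell$ be strictly ordered on some interval. A nonzero
analytic function has isolated zeros, so (A1) holds exactly when no
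difference $\phi_z-\phi_\ell$ is constant. Thus, synchronizable means
phase synchronizable in the sense of \cite{Tiberi}, along a solution
that satisfies (A1).

\begin{definition}{\bf\emph{(Defect of a cluster)}}
For $i\in\mc P_\ell$, let
\begin{align*}
  b_{iz}=\sum_{j\in\mc P_z}a_{ij},\qquad
  \sigma_i=\big(\omega_i,(b_{iz})_{z\ne\ell}\big)\in\real^m .
\end{align*}
The \emph{defect} of $\mc P_\ell$ is
$d_\ell=\dim\Span\{\sigma_i-\sigma_j: i,j\in\mc P_\ell\}$. The
partition is \emph{equitable} if $b_{iz}=b_{jz}$ for all $z\ne\ell$ and
$i,j\in\mc P_\ell$. \hfill$\square$
\end{definition}

In these terms, the necessity part of \cite[Theorem~3.1]{Tiberi} states
that all defects of a synchronizable partition vanish.

\begin{definition}{\bf\emph{(Ranks of a motion)}}
For a motion $\phi$, let
\begin{align*}
  \mc S_\ell&=\Span\{\sin(\phi_z-\phi_\ell): z\ne\ell\},\\
  r_\ell&=\dim(\real+\mc S_\ell)-1,
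\end{align*}
where $\real$ stands for the constant functions. The motion is
\emph{admissible} if $\dot\phi_\ell\in\real+\mc S_\ell$ for every
$\ell$. \hfill$\square$
\end{definition}

\begin{lemma}{\bf\emph{(Equations imposed by a motion)}}\label{lem:eq}
A motion $\phi$ is carried by some network if and only if it is
admissible. In that case, carrying $\phi$ is equivalent to $1+r_\ell$
independent affine equations on each $\sigma_i$, $i\in\mc P_\ell$, and
it implies
\begin{align}\label{eq:defect}
  d_\ell\le m-1-r_\ell .
\end{align}
If every cluster has at least $m$ nodes, then some network on the
complete digraph carries $\phi$ with equality in \eqref{eq:defect} for
all $\ell$.
\end{lemma}
\begin{proof}
The network carries $\phi$ exactly when
\begin{align}\label{eq:carry}
  \omega_i+\sum_{z\ne\ell}b_{iz}\sin(\phi_z-\phi_\ell)=\dot\phi_\ell
\end{align}
for all $\ell$ and $i\in\mc P_\ell$. The left side is a linear function
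of $\sigma_i$ with range $\real+\mc S_\ell$. Hence \eqref{eq:carry} is
solvable for all $\ell$ exactly when $\phi$ is admissible, and its
solutions then form an affine space of dimension $m-1-r_\ell$. For the
last claim, let the $\sigma_i$ affinely span this space, split each
$b_{iz}$ into $|\mc P_z|\ge2$ nonzero weights, and take any nonzero
weights inside the clusters.
\end{proof}

The constructions below can therefore be realized on strongly connected
graphs, as \cite{Tiberi} requires. The lower bounds need no
connectivity.

\begin{example}{\bf\emph{(A positive defect)}}\label{ex:star}
Join node $2$ to nodes $1$, $3$, $4$ by undirected edges of unit
weight. Let $\omega=(2,0,0,-2)$ and $\mc P=\{\{1\},\{2,3\},\{4\}\}$. If
$\dot\psi=2-\sin\psi$, then $\theta=(\psi,0,0,-\psi)$ solves
\eqref{eq:kuramoto}, and the three cluster frequencies are strictly
ordered at all times. Yet $\sigma_2=(0,1,1)$ and $\sigma_3=0$, so the
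defects are $(0,1,0)$. The step of \cite{Tiberi} that fails is the
inference from (A1) that the derivatives of the functions
$\sin(\phi_z-\phi_\ell)$, $z\neq\ell$, are linearly independent.
\hfill$\square$
\end{example}

\section{Necessary conditions for cluster synchronization}
\label{sec:conditions}
We first show that the ranks of a motion satisfy the inequality that
Kraft found for the word lengths of a binary prefix code.

The proof sorts the clusters by orders of zeros and poles. Recall that
a valuation on a field $\mathbb K$ is a map $v$ from
$\mathbb K\setminus\{0\}$ to an ordered abelian group, with
$v(0)=\infty$, such that $v(fg)=v(f)+v(g)$ and
$v(f+g)\ge\min\{v(f),v(g)\}$. The last relation is an equality when
$v(f)\ne v(g)$. By Chevalley's theorem, every valuation on a field
extends to any larger field, possibly with a larger value group
\cite[Section~3.1]{Engler}.

\begin{theorem}{\bf\emph{(Kraft inequality for clusters)}}
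\label{thm:kraft}
Every motion satisfies
\begin{align}\label{eq:kraft}
  \sum_{\ell=1}^m2^{-r_\ell}\le1,\quad\text{and hence}\quad
  \frac1m\sum_{\ell=1}^m r_\ell\ge\log_2m .
\end{align}
Consequently, every synchronizable partition satisfies
\begin{align}\label{eq:kraftdefect}
  \sum_{\ell=1}^m2^{d_\ell}\le2^{m-1}.
\end{align}
\end{theorem}
\begin{proof}
For $\ell\in I\subseteq\{1,\dots,m\}$, let $r_\ell(I)+1$ be the
dimension of the span of $1$ and $\sin(\phi_z-\phi_\ell)$, $z\in I$. We
prove $\sum_{\ell\in I}2^{-r_\ell(I)}\le1$ by induction on $|I|$. The
case $|I|=1$ is an equality.

Let $|I|\ge2$. The complex-valued real analytic functions on $\real$
form an integral domain. Let $\mathbb K$ be its field of fractions, and
let $u_z=e^{\ii\phi_z}\in\mathbb K$. For two distinct indices
$a,b\in I$, the function $f=u_a/u_b$ takes infinitely many values, so
it is transcendental over $\complex$. The order of vanishing at $f=0$
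is a valuation on the field $\complex(f)$ of rational functions of $f$.
Extend it to a valuation $v$ on $\mathbb K$. Then $v$ is zero on
nonzero constants, and $v(u_a)\ne v(u_b)$.

Let $g_0<\dots<g_N$, with $N\ge1$, be the values of $v(u_z)$ for
$z\in I$, and let $I_h=\{z\in I: v(u_z)=g_h\}$. Fix $\ell\in I_h$ and
use
\begin{align*}
  2\ii\sin(\phi_z-\phi_\ell)=u_z/u_\ell-u_\ell/u_z .
\end{align*}
For $z\in I_h$ this function has nonnegative valuation. So does every
element of the span that defines $r_\ell(I_h)$. For $z\in I_{h'}$ with
$h'\ne h$, its valuation is $-|g_{h'}-g_h|<0$. The indices $h'<h$ give
$h$ distinct negative values, and the indices $h'>h$ give $N-h$
distinct negative values. A nontrivial linear combination of functions
with distinct negative valuations has negative valuation. Therefore
\begin{align*}
  r_\ell(I)\ge r_\ell(I_h)+\max\{h,N-h\}.
\end{align*}
Applying the induction hypothesis to each $I_h$, we get
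\begin{align*}
  \sum_{\ell\in I}2^{-r_\ell(I)}\le\sum_{h=0}^N2^{-\max\{h,N-h\}}.
\end{align*}
The right side equals $1$ for $N=1$ and $N=2$. For $N\ge3$, each
maximum is at least $2$ and each value occurs at most twice, so the sum
is less than $2\sum_{j\ge2}2^{-j}=1$. This completes the induction.

The second part of \eqref{eq:kraft} follows from the convexity of
$2^{-x}$, and \eqref{eq:kraftdefect} follows from \eqref{eq:defect}.
\end{proof}

For $m=2$, inequality \eqref{eq:kraftdefect} forces $d_1=d_2=0$, so the
statement of \cite{Tiberi} is correct for two clusters. For $m=3$,
Example~\ref{ex:star} attains equality. To treat larger $m$ we need two
lemmas.

\begin{lemma}{\bf\emph{(Motions from equal moduli)}}\label{lem:moduli}
Let $p_1,\dots,p_m:\real\to\complex\setminus\{0\}$ be real analytic
functions with $|p_1|=\dots=|p_m|$, no two of which have a constant
ratio. Suppose that their real span $U$ is closed under
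differentiation. Then $\phi_\ell=\arg p_\ell$ defines a motion with
$\mc S_\ell=\{\imag(p/p_\ell):p\in U\}$. Moreover,
$\dot\phi_\ell\in\mc S_\ell$ and $\dim\mc S_\ell\le\dim U-1$.
\end{lemma}
\begin{proof}
Equality of the moduli gives $e^{\ii(\phi_z-\phi_\ell)}=p_z/p_\ell$,
which proves the first claim. The other two hold because
$\dot\phi_\ell=\imag(\dot p_\ell/p_\ell)$ and because the map
$p\mapsto\imag(p/p_\ell)$ annihilates $p_\ell$.
\end{proof}

Let $\mc H_k$ be the space of complex homogeneous polynomials of degree
$k\ge1$ in $X,Y$. For each vertex $\eps$ of the cube $\{\pm1\}^k$,
define
\begin{align*}
  F_\eps(X,Y)=\prod_{j=1}^k(X+j\eps_jY)\in\mc H_k .
\end{align*}

\begin{lemma}{\bf\emph{(Spanning property)}}\label{lem:half}
A nonzero complex-linear functional $\Lambda$ on $\mc H_k$ is nonzero
on at least $2^{k-1}$ of the polynomials $F_\eps$.
\end{lemma}
\begin{proof}
For $k=1$, the polynomials $X\pm Y$ form a basis. For $k>1$, define
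$\Lambda_\pm(F)=\Lambda((X\pm kY)F)$ on $\mc H_{k-1}$. If both
functionals are nonzero, the claim follows by induction. If
$\Lambda_+=0$, then $\Lambda$ vanishes on all multiples of $X+kY$, so
it is a nonzero multiple of evaluation at $(k,-1)$. No $F_\eps$ with
$\eps_k=-1$ vanishes there. The case $\Lambda_-=0$ is symmetric.
\end{proof}

\begin{theorem}{\bf\emph{(Tightness of the bound)}}\label{thm:tight}
Let $m\ge2$ and $k=\lceil\log_2m\rceil$.
\begin{enumerate}
\item There is a motion with $\dot\phi_\ell\in\mc S_\ell$ and
  $r_\ell\le\dim\mc S_\ell\le k$ for all $\ell$.
\item If $m=2^k$ and every cluster has at least $m$ nodes, then this
  motion is carried by a network of identical oscillators with positive
  weights in which $d_\ell=m-1-k$ for all $\ell$. Equality then holds in
  \eqref{eq:kraft} and \eqref{eq:kraftdefect}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Label the clusters by any $m$ vertices of the cube, and let
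$p_\eps(t)=F_\eps(1,\ii e^{-t})$. These functions have nonconstant
ratios, and $|p_\eps|^2=\prod_j(1+j^2e^{-2t})$ does not depend on
$\eps$. Since $m>2^{k-1}$, Lemma~\ref{lem:half} shows that the chosen
$F_\eps$ span $\mc H_k$ over $\complex$. Their coefficients are real,
so their real span consists of all real polynomials in $\mc H_k$. Hence
\begin{align*}
  U=\Span\{(\ii e^{-t})^h:0\le h\le k\}.
\end{align*}
This space has dimension $k+1$ and is closed under differentiation, so
Lemma~\ref{lem:moduli} applies.

(ii) We have $\phi_\eps=\sum_j\eps_j\psi_j$, where
$\psi_j=\arctan(je^{-t})$ satisfies $\dot\psi_j=-\frac12\sin2\psi_j$.
Let $\eps^{j}$ be $\eps$ with its $j$-th sign reversed. Then
$\sin(\phi_{\eps^j}-\phi_\eps)=-\eps_j\sin2\psi_j$, and so
\begin{align*}
  \dot\phi_\eps=\frac12\sum_{j=1}^k\sin(\phi_{\eps^j}-\phi_\eps).
\end{align*}
With $x=e^{-t}$, the functions $\sin2\psi_j=2jx/(1+j^2x^2)$ have
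different poles. Thus these $k$ sines form a basis of $\mc S_\eps$, and
$r_\eps=k$.

Set $\omega=0$. In \eqref{eq:carry}, the $m-1-k$ sums $b_{iz}$ with $z$
not adjacent to $\eps$ can now be chosen freely, and they determine the
other $k$. If the free sums are small and positive, the other $k$ are
close to $\frac12$. Choose the free sums in this way so that, as $i$
ranges over the cluster, they affinely span $\real^{m-1-k}$. Finally,
split each $b_{iz}$ evenly over $\mc P_z$ and take positive weights
inside the clusters.
\end{proof}

Since $\lceil\log_2m\rceil<m-1$ for $m\ge4$, Theorem~\ref{thm:tight},
Lemma~\ref{lem:eq}, and Example~\ref{ex:star} show that positive
defects occur for every $m\ge3$.

In the motion just constructed, the clusters merge as $t\to\infty$. One
may therefore suspect that a persistent and attracting pattern needs
many more equations. The next result shows that at most about twice as
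many are needed. We call a motion \emph{periodic} if it is periodic
modulo $2\pi$. We call it \emph{stable} in a network that carries it if
it gives a locally exponentially orbitally stable periodic orbit of the
dynamics of the differences $\theta_i-\theta_1$. Perturbations that
break the clusters are included.

\begin{theorem}{\bf\emph{(Stable periodic patterns)}}\label{thm:stable}
Let $m=2^k$ with $k\ge6$. There is a periodic motion $\phi$ with the
following properties.
\begin{enumerate}
\item For all $\ell$, the space $\mc S_\ell$ contains $1$ and
  $\dot\phi_\ell$, and $1+r_\ell=\dim\mc S_\ell\le2k+1$.
\item For every partition into $m$ clusters there is a symmetric matrix
  $R$ such that, if $(A,\omega)$ carries $\phi$, then
  $(A-\kappa R,\omega)$ carries $\phi$ with the same defects for all
  $\kappa\in\real$, and $\phi$ is stable in this network for all
  sufficiently large $\kappa$.
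\end{enumerate}
\end{theorem}
\begin{proof}
\textit{(Construction)} Let $f_\eps(t)=F_\eps(\cos t,\ii\sin t)$. These
functions have nonconstant ratios and the same positive modulus. By
Lemma~\ref{lem:half}, their complex span is
\begin{align*}
  U=\{F(\cos t,\ii\sin t):F\in\mc H_k\},
\end{align*}
which is isomorphic to $\mc H_k$ and closed under differentiation. Let
$t_0=\pi/4$. We choose constants $c_\eps$ of modulus one so that
$p_\eps=c_\eps f_\eps$ has the following property:
\begin{itemize}
\item[($*$)] every real-linear map $\Lambda:U\to\complex$ such that
  $\Lambda(p_\eps)/p_\eps(t_0)$ is real for all $\eps$ is
  complex-linear.
\end{itemize}
Real-linear maps form a space of dimension $4(k+1)$, and each can be
written as $\Lambda_1+\overline{\Lambda_2}$ with $\Lambda_1,\Lambda_2$
complex-linear. The constraint at $\eps$ reads
\begin{align}\label{eq:constraint}
  \imag\frac{\Lambda_1(f_\eps)+\bar c_\eps^{\,2}\,
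  \overline{\Lambda_2(f_\eps)}}{f_\eps(t_0)}=0 .
\end{align}
We fix the constants one at a time, each time lowering the dimension of
the space of maps that satisfy the constraints fixed so far. Suppose
this space still contains a map with $\Lambda_2\ne0$. Then fewer than
$4(k+1)\le2^{k-1}$ constants have been fixed. By Lemma~\ref{lem:half},
some unused vertex has $\Lambda_2(f_\eps)\ne0$, and we choose $c_\eps$
so that this map violates \eqref{eq:constraint}. The process stops when
only maps with $\Lambda_2=0$ are left. Setting the remaining constants
to $1$ gives ($*$).

The real span of the $p_\eps$ is all of $U$. Otherwise a nonzero
real-valued functional would vanish on every $p_\eps$, contrary to
($*$). Let $\phi_\eps=\arg p_\eps$. Statement (i) follows from
Lemma~\ref{lem:moduli}, because $\dim U=2k+2$ and
$1=\imag(\ii p_\eps/p_\eps)$. We also record that
\begin{align}\label{eq:speed}
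  \dot\phi_\eps(t)=\sum_{j=1}^k\frac{j\eps_j}{\cos^2t+j^2\sin^2t},
\end{align}
so adjacent vertices have different frequencies at all times.

\textit{(Rigidity)} For $i\in\mc P_\eps$, let $\theta_i=\phi_\eps$ and
$u_i=e^{\ii\theta_i}$. Let $R$ be the orthogonal projector onto
\begin{align*}
  \mc R=\Big\{\lambda\in\real^n:\sum_i\lambda_iu_i(t)=0
  \text{ for all }t\Big\},
\end{align*}
and let $\odot$ denote the entrywise product. We claim that, for
$\delta\in\real^n$,
\begin{align}\label{eq:rigid}
  R(\delta\odot u(t_0))=0\ \Longrightarrow\
  \delta\in\Span\{\one,\dot\theta(t_0)\}.
\end{align}
The hypothesis says that the numbers $\delta_iu_i(t_0)$ satisfy every
real linear relation among the functions $u_i$. Hence $\delta$ has a
single value $\delta_\eps$ on each cluster, and
$p_\eps\mapsto\delta_\eps p_\eps(t_0)$ extends to a real-linear map
$\Lambda$ on $U$. By ($*$) this map is complex-linear, so
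$\Lambda(f_\eps)=\delta_\eps f_\eps(t_0)$.

Consider a square face of the cube, along coordinates $g\ne h$. Its
four polynomials are a common factor times
$e_{\pm\pm}=(X\pm gY)(X\pm hY)$, and
\begin{align*}
  (g-h)(e_{++}-e_{--})=(g+h)(e_{+-}-e_{-+}).
\end{align*}
This gives a relation $\sum\lambda_\eps f_\eps=0$ over the face, with
four nonzero real coefficients. Applying $\Lambda$ yields
\begin{align}\label{eq:face}
  \textstyle\sum\lambda_\eps\delta_\eps f_\eps(t_0)=0 .
\end{align}
Two of the numbers $f_\eps(t_0)$ have the nonreal ratio
$(1+\ii g)/(1-\ii g)$. So the real solutions of \eqref{eq:face} form a
plane in $\real^4$. This plane contains $\one$. It also contains
$\dot\phi(t_0)$, as one sees by dividing the relation by the common
modulus and differentiating. By \eqref{eq:speed} these two vectors are
independent. Thus $\delta_\eps=a+b\dot\phi_\eps(t_0)$ on the face, and
$(a,b)$ is determined by the values of $\delta$ on any one of its
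edges. Any two edges with a common vertex lie in a face, so $(a,b)$ is
the same throughout the cube. This proves \eqref{eq:rigid}.

\textit{(Stability)} Since $Ru=0$, we have
\begin{align}\label{eq:balance}
  \textstyle\sum_jR_{ij}e^{\ii(\theta_j-\theta_i)}=0
\end{align}
for all $i$ and $t$. The imaginary part shows that
$(A-\kappa R,\omega)$ carries $\phi$. The matrix $R$ commutes with
permutations inside the clusters. It therefore shifts all vectors
$\sigma_i$ of a cluster equally, and the defects do not change.

By the real part of \eqref{eq:balance}, the linearization along
$\theta$ is
\begin{align*}
  \dot\delta=(J-\kappa Q)\delta,\qquad
  Q_{ij}(t)=R_{ij}\cos(\theta_j-\theta_i),
\end{align*}
where $J(t)$ is the Jacobian for $\kappa=0$. The symmetric matrix $Q$
satisfies $\delta^\transpose Q\delta=\|R(\delta\odot u)\|^2$. Because
$Ru=R\dot u=0$, its kernel contains
$W(t)=\Span\{\one,\dot\theta(t)\}$, which is a plane for all $t$ by
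\eqref{eq:speed}. Let $\Pi(t)$ be the orthogonal projector onto
$W(t)^\perp$, and let $\mu(t)\ge0$ be the least eigenvalue of $Q(t)$ on
$W(t)^\perp$. The function $\mu$ is continuous, and $\mu(t_0)>0$ by
\eqref{eq:rigid}.

Both $\one$ and $\dot\theta$ solve $\dot w=Jw$. Differentiating
$\Pi w=0$ shows that $\dot\Pi+\Pi J$ vanishes on $W$. Hence
$\eta=\Pi\delta$ obeys $\dot\eta=(\dot\Pi+\Pi J-\kappa Q)\eta$, and
\begin{align*}
  \|\eta(2\pi)\|\le\|\eta(0)\|
  \exp\int_0^{2\pi}\big(\|\dot\Pi+\Pi J\|-\kappa\mu\big)\,dt .
\end{align*}
For large $\kappa$ the exponential is less than one, so the monodromy
map is a contraction on $\real^n/W(0)$. The periodic orbit of the $n-1$
phase differences then has $n-2$ Floquet multipliers inside the unit
circle. This implies local exponential orbital stability
\cite[Chapter~13]{Coddington}.
\end{proof}

Because $1\in\mc S_\ell$, equation \eqref{eq:carry} can be solved for
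the weights whatever $\omega_i$ is, with at least $m-2k-2$ free
parameters per node. Thus, for \emph{any} natural frequencies and
clusters of at least $m$ nodes, the pattern is stable in a signed
network with all defects at least $m-2k-2$.

The clusters in Theorem~\ref{thm:stable} have only $k+1$ different mean
frequencies $\lim_{t\to\infty}\phi_\ell(t)/t$. A second way to
strengthen (A1) is to ask that all mean frequencies differ. This does
not restore necessity either.

\begin{theorem}{\bf\emph{(Distinct mean frequencies)}}\label{thm:mean}
There is a constant $C$ such that, for infinitely many $m$, some
admissible periodic motion with $m$ clusters has pairwise distinct mean
frequencies and $r_\ell\le C(\log_2m)^6$ for all $\ell$.
\end{theorem}
\begin{proof}
Fix $N\ge1$, and let $L=2N+4$, $G=(2L+1)^2$, $K=LG$, $\nu=4K$, and
$M=\nu^{N+2}$. The degree of a trigonometric polynomial in two
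variables will mean its largest degree in either variable.

\textit{(Winding numbers)} For $j=0,\dots,N$, let
\begin{align*}
  q_j(\alpha,\beta)=\cos\alpha+\ii(\cos\beta-\gamma_j)\sin\alpha,
\end{align*}
with $\gamma_j\in\real$, and follow the closed curve
$(\alpha,\beta)=(M\tau,\tau)$, $0\le\tau\le2\pi$. The real part of
$q_j$ vanishes at the $2M$ odd multiples of $\pi/(2M)$. At these points
$\cos\tau$ takes $M$ distinct values, each twice. Choose $\gamma_j$
different from these values, with exactly $h_j=(2M+\nu^{j+1})/4$ of
them above it. Then $q_j$ does not vanish on the curve.

When $q_j$ crosses the imaginary axis, the derivative of its argument
is $M/(\cos\tau-\gamma_j)$. There are thus $2h_j$ counterclockwise and
$2M-2h_j$ clockwise crossings, and $\arg q_j$ increases by
$\pi(4h_j-2M)=\pi\nu^{j+1}$. Define
\begin{align*}
  y_0=2\arg q_0+\pi/2,\qquad y_j=2\arg q_j\quad(j\ge1).
\end{align*}
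Along the curve, the angles $\beta,y_0,\dots,y_N,\alpha$ make
$1,\nu,\dots,\nu^{N+1},\nu^{N+2}$ turns, respectively.

\textit{(Velocities)} Traverse the curve with the positive speed
$\dot\tau=|q_0|^2\prod_{j=0}^N|q_j|^2$. With
$D=M\partial_\alpha+\partial_\beta$, we have
\begin{align*}
  \dot y_j=2\dot\tau\,\imag(\bar q_jDq_j)/|q_j|^2 .
\end{align*}
So the velocity of each of the angles has the form $|q_0|^2f$, where
$f(\alpha,\beta)$ is a real trigonometric polynomial of degree at most
$2N+2$. Under $(\alpha,\beta)\mapsto(-\alpha,-\beta)$, the real part of
$q_j$ is even and its imaginary part is odd. It follows that $f$ is
even, and that $\bar q_0^{\,2}f$ has real Fourier coefficients and
degree at most $L$. Since $e^{\ii y_0}=\ii q_0/\bar q_0$,
\begin{align*}
  |q_0|^2f=\imag\big(e^{\ii y_0}\bar q_0^{\,2}f\big).
\end{align*}
Every velocity is therefore a real linear combination of
\begin{align}\label{eq:sines}
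  \sin(a\alpha+b\beta+y_0),\qquad a,b\in\{-L,\dots,L\}.
\end{align}

\textit{(Clusters)} Let $\Xi$ be the set of the $G$ vectors $(a,b,1)$
with $a,b$ as in \eqref{eq:sines}. Let
$Z\subset[-K,K]^2\times[0,G]$ be the set of sums of subsets of $\Xi$.
Take one cluster for each $(\zeta,\eps)\in Z\times\{0,1\}^N$, with
phase
\begin{align*}
  \phi_{\zeta,\eps}=\zeta_1\alpha+\zeta_2\beta+\zeta_3y_0
  +\sum_{j=1}^N\eps_jy_j .
\end{align*}
The numbers of turns of two clusters differ by $\sum_hx_h\nu^h$, where
the integers $x_h$ are not all zero and $|x_h|\le2K<\nu$. Such a sum is
nonzero, because its first nonzero coefficient is not divisible by
$\nu$. Hence $\phi$ is a periodic motion with distinct mean
frequencies.

For every $\zeta\in Z$ and $\xi\in\Xi$, one of $\zeta\pm\xi$ belongs to
$Z$. Each $\mc S_\ell$ therefore contains all the functions
\eqref{eq:sines}, and so it contains $\dot\phi_\ell$. The motion is
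admissible.

\textit{(Ranks)} For every cluster $z$, the function
$e^{\ii\phi_z}\bar q_0^{\,G}\bar q_1\cdots\bar q_N$ is the restriction
to the curve of a trigonometric polynomial of degree at most
$K+G+N=O(N^3)$. The functions $e^{\ii\phi_z}$ thus span a space of
dimension $O(N^6)$, and $\mc S_\ell$ is its image under
$u\mapsto\imag(ue^{-\ii\phi_\ell})$. The claim follows from $m\ge2^N$.
\end{proof}

\section{Cost of controlling cluster synchronization}\label{sec:control}
In this section $m=2^k$ and all clusters have the same size $s$, so
that $n=ms$. For a network $(A,\omega)$, define
\begin{align*}
  \mc D&=\{\Delta:\mc P\text{ is synchronizable in }
         (A+\Delta,\omega)\},\\
  \mc D_{\rm eq}&=\{\Delta:\mc P\text{ is equitable in }A+\Delta\}.
\end{align*}
We put no restriction on the signs or the support of $\Delta$. In this
setting the method of \cite{Tiberi} minimizes $\|\Delta\|_F$ over
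$\mc D_{\rm eq}$, and we compare it with the best element of $\mc D$.
As in the definition used in \cite{Tiberi}, membership in $\mc D$
guarantees a synchronized solution from suitable initial phases. It
does not guarantee stability.

Let $B_\ell=[b_{iz}]\in\real^{s\times(m-1)}$, with $i\in\mc P_\ell$ and
$z\ne\ell$, and let $B'_\ell$ be the same matrix for $A+\Delta$. Let
$E=I-\one\one^\transpose/s$. If $\Delta\in\mc D$, then
Lemma~\ref{lem:eq} and Theorem~\ref{thm:kraft} give integers
$r_\ell\in\{0,\dots,m-1\}$ with
\begin{align}\label{eq:rank}
  \operatorname{rank}(EB'_\ell)\le m-1-r_\ell,\qquad
  \sum_{\ell=1}^m r_\ell\ge mk .
\end{align}

\begin{theorem}{\bf\emph{(Sparsest perturbation)}}\label{thm:sparse}
The following hold.
\begin{enumerate}
\item For identical oscillators and every $A$, some $\Delta\in\mc D$
  has at most $k$ nonzero entries per row.
\item If $k\ge6$, then for every $A$ and every $\omega$, some
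  $\Delta\in\mc D$ has at most $2k+1$ nonzero entries per row.
\item For almost every $A$ and every $\omega$, each $\Delta\in\mc D$
  has at least $(n-m^2)k$ nonzero entries, while the sparsest element
  of $\mc D_{\rm eq}$ has exactly $(n-m)(m-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $\omega=0$ by passing to a rotating frame, and use the
motion of Theorem~\ref{thm:tight}. For (ii), use the motion of
Theorem~\ref{thm:stable}. In both cases the difference of the two sides
of \eqref{eq:carry} lies in $\mc S_\ell$. Select a basis of
$\mc S_\ell$ among the functions $\sin(\phi_z-\phi_\ell)$. The
difference is cancelled by changing one weight from each selected
cluster into node $i$.

For the first claim of (iii) we may assume $s>m$. The affine subspaces
of codimension $r$ in $\real^{m-1}$ form a family of dimension
$r(m-r)$. So the $s\times(m-1)$ matrices whose rows lie in one such
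subspace form a semialgebraic set of dimension at most
\begin{align*}
  s(m-1-r)+r(m-r)\le s(m-1)-r(s-m).
\end{align*}
The matrices that can be moved into this set by changing fewer than
$r(s-m)$ entries have measure zero. The map $A\mapsto B_\ell$ is linear
and onto, so almost every $A$ avoids these null sets for all $\ell$ and
$r$. By \eqref{eq:rank}, each $\Delta\in\mc D$ then has at least
$(s-m)\sum_\ell r_\ell\ge(n-m^2)k$ nonzero entries.

Finally, for almost every $A$, each of the $m(m-1)$ columns of the
matrices $B_\ell$ has distinct entries. Making such a column constant
takes exactly $s-1$ changes.
\end{proof}

\begin{theorem}{\bf\emph{(Smallest perturbation)}}\label{thm:frob}
Fix $m=2^k$. Let the oscillators be identical, and let the entries of
$A$ be independent standard Gaussian variables. As $s\to\infty$, in
probability,
\begin{align*}
  \inf_{\Delta\in\mc D}\frac{\|\Delta\|_F^2}{n}\to\log_2m,\qquad
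  \min_{\Delta\in\mc D_{\rm eq}}\frac{\|\Delta\|_F^2}{n}\to m-1 .
\end{align*}
\end{theorem}
\begin{proof}
Let $X_\ell=B_\ell/\sqrt s$ and $H_\ell=(B'_\ell-B_\ell)/\sqrt s$. By
the Cauchy--Schwarz inequality,
$\|\Delta\|_F^2\ge\sum_\ell\|H_\ell\|_F^2$. Any prescribed matrices
$H_\ell$ are obtained with equality by spreading each change evenly
over a cluster. The entries of $X_\ell$ are independent standard
Gaussian variables, so the law of large numbers gives
\begin{align}\label{eq:lln}
  (EX_\ell)^\transpose(EX_\ell)/s\to I_{m-1}.
\end{align}
Below, $o(1)$ denotes a term that tends to zero in probability and does
not depend on $\Delta$.

Equitability means $E(X_\ell+H_\ell)=0$ for all $\ell$. Its least cost
is $\sum_\ell\|EX_\ell\|_F^2=(1+o(1))\,n(m-1)$.

Let $\Delta\in\mc D$. By \eqref{eq:rank}, the matrix $E(X_\ell+H_\ell)$
annihilates $r_\ell$ orthonormal vectors $w_h$. By \eqref{eq:lln},
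\begin{align*}
  \|H_\ell\|_F^2\ge\sum_h\|EX_\ell w_h\|^2\ge(1-o(1))\,sr_\ell .
\end{align*}
Summing over $\ell$ gives $\|\Delta\|_F^2\ge(1-o(1))\,nk$.

For the matching upper bound, take $\omega=0$ and the motion of
Theorem~\ref{thm:tight}. Equation \eqref{eq:carry} asks each row of
$X_\ell+H_\ell$ to lie in an affine subspace of codimension $k$. The
direction of this subspace does not depend on $s$, and its distance
from the origin is $O(s^{-1/2})$. By the law of large numbers,
projecting the rows of $X_\ell$ onto it costs $(1+o(1))\,sk$ for each
cluster.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A synchronization pattern with $m$ mutually unlocked clusters imposes,
on average over the clusters, at least $1+\log_2m$ independent
equations per node, where the conditions of \cite{Tiberi} impose $m$.
The bound is attained when $m$ is a power of two, and it fixes the
asymptotic cost of control in the settings of
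Section~\ref{sec:control}.

Two gaps remain. For stable periodic patterns, our upper and lower
bounds differ by a factor of two. For patterns with distinct mean
frequencies they are of orders $\log^6m$ and $\log m$, and we have not
shown that the example can be made stable. Both constructions allow
negative weights, and we do not know whether this can be avoided.

\end{document}
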